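# Three Trees Suffice for Arbitrary Dynamics in Artificial Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial prediction market aggregates classifiers by letting them bet against each other on training examples. This paper asks what the prices can do in the long run when the examples are independent and identically distributed and the stakes are small. When the participants are the leaves of decision trees, there is a sharp threshold in the number of trees. With two trees the budgets always converge. With three trees the prices can follow any dynamical system with a trapping region, for all time, up to an arbitrarily small change of its vector field. The orbits of polynomial systems, such as the Lorenz system, are reproduced without approximation. This holds for the stochastic algorithm started from equal budgets, on noise-free data that the untrained forest classifies perfectly. The same threshold appears in computation: budgets at which all participants break even solve a linear system for two trees and are PPAD-hard to approximate for three. Finally, $M$ participants with fractional bets can approximate any vector field on their own budget simplex.

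## 1. Introduction

In the artificial prediction market of Barbu and Lay (2012), classifiers buy contracts on the label of an example, and the contract prices serve as class probabilities. Training consists of paying the winners. A distinctive feature is *specialization*: a participant such as a tree leaf bets only on the instances in its own domain.

Barbu and Lay use two training rules. The first is the market itself, in which bets are settled at the equilibrium price. The second divides the step by the total amount bet, and for constant betting they show that it is stochastic gradient ascent on the likelihood. They describe the difference as a choice of step size. If every participant always bets its whole budget, the rules coincide. With specialization, the total bet depends on both the instance and the budgets, so the first rule keeps reweighting its own data.

This raises a question: does a market of specialized classifiers settle, and if not, what can it do instead?

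Section 3 shows that a market of two trees always settles. Section 4 shows that a market of three trees can imitate any flow, and that its rest points are hard to compute by any method. Section 5 shows that once bets may depend on the price, the second rule can also produce arbitrary dynamics.

Learning in games is known to produce complicated behavior. Here, however, no participant changes its prediction, the data distribution is fixed, and the step size may tend to zero. The simulation is also stronger than those of the closest results, discussed in Section 6. It needs no special initial state, has no time limit, and survives sampling noise.

## 2. The Market of Tree Leaves

### 2.1 Setup

There are two classes and $M$ participants. Participant $m$ has a budget $\beta_m>0$ and bets the fraction $\phi_m^k(\mathbf x,\mathbf c)$ of it on class $k$. The price $\mathbf c$ solves

$$\sum_m\beta_m\phi_m^k=c_kB,\qquad B=\sum_{m,k}\beta_m\phi_m^k .$$

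On an example $(\mathbf x,y)$, with all stakes scaled by $\eta\in(0,1)$, the budget update is

$$\beta_m\leftarrow\beta_m+\eta\beta_m\Big(\frac{\phi_m^y}{c_y}-\sum_k\phi_m^k\Big).\tag{1}$$

It conserves the total budget. The *normalized update* has $\eta/B$ in place of $\eta$.

In a *forest market* the participants are the leaves of a number of trees. Each leaf votes for one class. It has $\phi=1$ for that class when the instance reaches it, and bets nothing otherwise. Thus each wrong leaf pays $\eta$ times its budget, and the correct leaves share this money in proportion to their budgets. If all trees agree, no money changes hands.

Any joint distribution of the label and the leaves reached can be realized by letting each tree split its own feature into bins. We therefore describe an example by listing its leaves and its label.

### 2.2 Training and the Mean Field

Training starts from equal budgets and uses i.i.d. examples with steps $\eta_n\in(0,1)$, $n\ge0$. It can be written

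$$\beta^{(n+1)}=\beta^{(n)}+\eta_n\big(Y(\beta^{(n)})+\xi_n\big),\tag{2}$$

where the *mean field* $Y(\beta)$ is the vector of expected gains and the $\xi_n$ are bounded martingale differences. The usual conditions for averaging out the noise are

$$\sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2<\infty.\tag{3}$$

All proofs are collected in the Appendix.

## 3. Markets of Two Trees

When two trees disagree there is a single winner, so the payment is linear in the budgets.

**Theorem 1 (Two Trees).** *For a forest market of two trees, $Y(\beta)=Q\beta$, where $Q^T$ is the generator of a Markov chain on the leaves. Under (3), the budgets converge almost surely to a solution of $Q\beta=0$.*

## 4. Markets of Three Trees

### 4.1 Arbitrary Price Dynamics

At equal budgets, a class supported by one tree out of three has price $1/3$. Put $p^\circ=(1/3,\dots,1/3)$. Let $D\subset(0,1)^d$ be a compact domain with smooth boundary and with $p^\circ$ in its interior. Let $V$ be a smooth vector field near $D$ that points strictly inward on $\partial D$. Any system with such a trapping region, and any interior starting point, can be placed in this position by translation and scaling.

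Given test instances $\mathbf x^{(1)},\dots,\mathbf x^{(d)}$, let $P_n\in[0,1]^d$ list their class 2 prices after $n$ examples. Given a flow $\Phi$ and times $t_n$, define the tracking error over a window of length $\tau$ by

$$E_n(\tau)=\operatorname{dist}(P_n,D)+\max_{k:\ t_n\le t_k\le t_n+\tau}\big|P_k-\Phi_{t_k-t_n}(P_n)\big|.$$

**Theorem 2 (Three Trees).** *For every such $D$, $V$ and every $\varepsilon>0$ there are*

- *a smooth field $\tilde V$, with flow $\Phi$, such that $\|\tilde V-V\|_{C^1(D)}<\varepsilon$;*
- *three trees, $d$ test instances, and a finitely supported data distribution whose label is always the majority vote of the trees;*
- *constants $Z,C>0$,*

*such that training from equal budgets has the following properties, where $t_n=Z^{-1}\sum_{i<n}\eta_i$.*

*(a) Let $\eta_n=1/(n+n_0)$ with $n_0\ge2$. With probability at least $1-Cn_0^{-1/4}$, there is a solution of $\dot q=\tilde V(q)$ in $D$ such that*

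$$|q(0)-p^\circ|<\varepsilon\qquad\text{and}\qquad P_n-q(t_n)\to0 .$$

*(b) Let the steps satisfy (3). With probability at least $1-C\sum_n\eta_n^2$, we have $E_n(\tau)\to0$ for every $\tau$.*

*(c) For all $\tau,\delta>0$ there is $\nu>0$ such that the following holds for every sufficiently small constant step $\eta$. With probability at least $1-e^{-\nu/\eta}$, we have $E_n(\tau)\le\delta$ for all $n\le e^{\nu/\eta}$ with $t_n\ge1/\nu$.*

*If $V$ is polynomial, one can take $\tilde V=\rho V$ on $D$ for a positive function $\rho$, so that the two fields have the same orbits.*

Adding examples on which all three trees are correct changes only the constants. Every leaf can therefore be made as accurate on its domain as desired.

### 4.2 Examples

Write $\omega=(p_1-\frac12)+i(p_2-\frac12)$, and take $\dot\omega=i\omega+(\frac1{18}-|\omega|^2)\omega$ on the annulus $0.1\le|\omega|\le0.4$. In case (a), the prices approach a circle about $(\frac12,\frac12)$ and wind around it forever. The predicted class of each test instance changes infinitely often. In case (b) the prices also fail to converge, since a limit would be a rest point in the annulus.

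The Lorenz system is polynomial and has a trapping ellipsoid. So there is a market of three trees in which, with high probability, three prices are asymptotic to an exact Lorenz orbit, up to an affine change of coordinates and a change of clock.

### 4.3 How the Trees Compute

Three trees provide one nonlinear operation. When leaf $k$ loses to leaves $i$ and $j$, leaf $i$ receives $\eta\beta_k\beta_i/(\beta_i+\beta_j)$. We arrange the budgets in pairs whose sums stay constant, which turns this operation into a product.

Products can express polynomial equations through auxiliary variables that hold monomials. The difficulty is to make these variables correct their own errors while every example has a nonnegative probability. Monomials in the reciprocals $1/(2+x_j)$ of the basic variables make both possible.

Finally, each variable is copied across trees and classes. The copies are kept equal with the help of nearly bankrupt leaves, which complete a majority while taking almost none of its winnings.

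### 4.4 Break-Even Budgets

A natural requirement for an efficient market is that no participant expects a profit, that is, $Y(\beta)=0$. Since training need not reach such budgets, one might try to compute them directly.

**Theorem 3 (Break-Even Budgets).** *Consider the following problem. Given a forest market, a list of examples with rational probabilities, and an integer $R$ in unary, find $\beta>0$ with $\sum_m\beta_m=1$ and $|Y(\beta)|_\infty\le1/R$. A solution always exists. The problem is solvable in polynomial time for two trees and is PPAD-hard for three.*

In this theorem the labels need not be the majority vote.

## 5. Fractional Bets and the Normalized Update

Theorem 2 uses many leaves to carry a few prices. If participants may vary their stakes from one instance to another, no auxiliary participants are needed.

**Theorem 4 (Fractional Bets).** *Let $V$ be a smooth tangent vector field on the open simplex of $M$ budgets. For every compact subset of this simplex, every integer $r\ge0$ and every $\varepsilon>0$, there are $M$ price-independent betting functions, a finitely supported data distribution and $Z>0$ with $\|ZY-V\|_{C^r}<\varepsilon$ on that subset.*

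*The same holds for the normalized update, with betting functions $\phi_m^k$ that are affine in $c_k$, positive at $c_k=0$, and have $\phi_m^k/c_k$ strictly decreasing.*

The latter functions meet the conditions of Barbu and Lay's price uniqueness theorem. Hyperbolic periodic orbits persist under $C^1$ perturbation, so three participants can have an attracting cycle. For general betting functions, the normalized update is therefore not an ascent method for any objective. For constant betting its mean field remains a gradient, as Barbu and Lay showed.

## 6. Related Work

**Related work in Economics.** The study of market selection asks which betting rules survive (Blume and Easley, 1992). Beygelzimer et al. (2012) relate markets of Kelly bettors to Bayesian learning. They also observe that fractional Kelly betting amounts to mixing one's belief with the price, which we use in Theorem 4. Badulina et al. (2024) study the same wealth equation as the constant market. They prove that forecasts converge to the truth when some agent forecasts correctly. Theorems 2 and 4 show what can happen without such an agent. Theorem 4 is an analogue, for the motion of wealth, of the Sonnenschein–Mantel–Debreu theorem on excess demand (Debreu, 1974).

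Other prediction market models oscillate for different reasons. Nakshatri et al. (2021) find price cycles during trading on a single instance. Li et al. (2026) give numerical evidence of chaos when the traders' beliefs move.

**Related work in Machine Learning.** Participants that abstain are the specialists of Freund et al. (1997), who study regret rather than the motion of the weights. The chain in Theorem 1 is of the kind used in Rank Centrality (Negahban et al., 2017), and the proof of that theorem is routine.

Two results are closest to Theorem 2. Andrade et al. (2021), following Smale (1976), show that replicator dynamics in matrix games approximate any flow. Their theorem concerns a deterministic equation, a prescribed finite horizon, and initial states on an embedded submanifold. Anagnostides et al. (2026) approximately simulate by autobidding those systems whose nonlinearities each involve one variable, a class that excludes the Lorenz system. Theorem 2 covers all fields with a trapping region and applies to the sampled algorithm from its standard initial state. Since replicator equations are polynomial, their orbits in a trapping region are among those it reproduces.

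**Related work in Dynamical Systems.** The use of monomials as variables is taken from Brenig and Goriely (1989). Equation (7) below has the form of Grossberg's (1973) shunting equation. Self-correcting auxiliary variables and the encoding of a variable as a ratio both occur in chemical computation (Hemery and Fages, 2022; Doty et al., 2025). Dack et al. (2024) point out that exact polynomial embeddings can fail under small changes of the initial state, which is the problem Lemma 6 must overcome. The passage from the mean field to the algorithm follows the pseudotrajectory and shadowing ideas surveyed by Benaïm (1999).

## 7. Conclusion and Future Work

A market of two trees is a noisy Markov chain. A market of three trees can follow any flow with a trapping region, and its break-even budgets are PPAD-hard to find. For specialized classifiers, dividing the step by the total bet is thus what makes constant betting an optimization method.

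Our trees and distributions are designed for the purpose, and the constant $Z$ is large, so the resulting motion is slow. We do not know whether cycles occur for forests grown by the usual procedure on natural data. It would also be useful to find conditions on the overlap of the leaves that guarantee convergence.

## Appendix: Proofs

We use a consequence of Robbins and Siegmund (1971). If (3) holds and an adapted sequence $U_n\ge0$ satisfies

$$\mathbb E[U_{n+1}\mid\mathcal F_n]\le(1-a\eta_n)U_n+C\eta_n^2\tag{4}$$

with $a>0$, then $U_n\to0$ almost surely.

### Proof of Theorem 1

Money moves from leaf $k$ to leaf $i$ at rate $\beta_k$ times the probability that both are reached, with $i$ correct and $k$ wrong. This defines $Q$. The projection $\Pi=\lim_{t\to\infty}e^{tQ}$ exists and satisfies $\Pi Q=Q\Pi=0$. By (2), $\Pi\beta^{(n)}$ is a bounded martingale, so it converges.

On $\ker\Pi$ all eigenvalues of $Q$ have negative real part. Hence there is a positive definite quadratic form $U$ on this space with $\nabla U(v)\cdot Qv\le-aU(v)$. The sequence $U((I-\Pi)\beta^{(n)})$ satisfies (4) and tends to zero. ∎

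### Proof of Theorem 2

We fix $\tilde V$, define a stable notion of simulation, and verify it for three successive systems, the last of which is the forest. We then treat the noise.

**The field $\tilde V$.** Use the coordinates $s_j=2/(4+p_j)$. By polynomial approximation in $C^1$, choose polynomials $Q_j$ so that

$$\tilde V_j(p)=p_j(1-p_j)\,s_j\,Q_j(s)$$

is within $\varepsilon$ of $V$ in $C^1(D)$ and still points strictly inward.

If $V$ is polynomial, take $\rho=Q_0(s)\prod_kp_k(1-p_k)s_k^J$. Since $p_k=2/s_k-4$, the field $\rho V$ has the required form when the integer $J$ is large. Then choose the polynomial $Q_0$ to make $\rho$ close to $1$ in $C^1(D)$.

Extend $\tilde V$ from $[0,1]^d$ to a smooth compactly supported field, and let $\gamma\ge1$ be a Lipschitz constant for it. The *drift error* of a path $p(t)$ is $g=\dot p-\tilde V(p)$. For functions of time write

$$[g]=\sup_{t\ge0}\int_t^{t+1}|g|\ \le\ \|g\|=\int_0^\infty e^{\gamma t}|g|\,dt .$$

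Let $h$ be the signed distance to $\partial D$, negative inside. Choose $\varepsilon_1\in(0,\varepsilon)$ so that $h(p^\circ)<-3\varepsilon_1$, and so that $h$ is smooth with $\nabla h\cdot\tilde V\le-\varepsilon_1$ on the collar $-3\varepsilon_1\le h\le0$. If $[g]\le\varepsilon_1$, then during a stay of length $t$ in the collar $h$ increases by at most $-\varepsilon_1t+\varepsilon_1(t+1)$. Hence

$$p(0)=p^\circ,\ \ [g]\le\varepsilon_1\quad\Longrightarrow\quad h(p(t))\le-2\varepsilon_1\ \text{ for all }t.\tag{5}$$

**Stable simulation.** A *system* consists of an open subset $\Omega$ of an affine space, a smooth field $X$ on it, a point $b^\circ\in\Omega$, and a smooth readout $\pi:\Omega\to\mathbb R^d$ with $\pi(b^\circ)=p^\circ$. The drift error of a path in $\Omega$ means that of its readout.

The system *runs* $\tilde V$ if there are a locally Lipschitz function $W\ge0$ and a number $\delta_0>0$ with the following properties.

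(i) The set $\mathcal N=\{\pi\in D,\ W\le\delta_0\}$ is a compact subset of $\Omega$. On it, $\dot W\le-2\gamma W$ and $|\dot\pi-\tilde V(\pi)|\le CW$. Derivatives are taken along $X$, and $\dot W$ is the upper Dini derivative.

(ii) The solution from $b^\circ$ stays in $\Omega$ for all time, with $W\to0$ and $\|g\|<\varepsilon_1$.

**Lemma 5 (Perturbation).** *Suppose a system runs $\tilde V$. There are a compact set $\mathcal C\subset\Omega$ and constants $T_0,\delta_1,C>0$ as follows. Let $b(t)$ be a locally Lipschitz path from $b^\circ$, on a finite or infinite interval, with $|\dot b-X(b)|\le f(t)$ for almost every $t$ at which $b\in\mathcal C$. If $[f]\le\delta_1$, then $b$ stays in $\mathcal C$, and for $t\ge T_0$ it lies in $\mathcal N$ and satisfies*

$$\dot W\le-2\gamma W+Cf,\qquad|g|\le C(W+f)\quad\text{a.e.}\tag{6}$$

*If $\|f\|\le\delta_1$, then also $\|g\|<\varepsilon_1$.*

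*Proof.* Let $b^*$ be the solution from $b^\circ$. By (5) and (ii) it eventually lies in $\mathcal N$, so $W(b^*)=O(e^{-2\gamma t})$. Let $\mathcal C$ be a compact neighborhood of the union of $\mathcal N$ and this orbit.

While $b\in\mathcal N$, (6) follows from (i). Integrate it from a time $T_0$ until $b$ leaves $\mathcal N$, and put $W_0=W(b(T_0))$. Up to that exit time,

$$W\le W_0+C'[f],\qquad [g]\le\int_0^{T_0}|g|+C'(W_0+[f]),$$

$$\|g\|\le\int_0^{T_0}e^{\gamma t}|g|+C'\big(e^{\gamma T_0}W_0+\|f\|\big),$$

where $C'$ does not depend on $T_0$. Choose $T_0$ so large that, for $b=b^*$ and $f=0$, the right sides are strictly below $\delta_0$, $\varepsilon_1$ and $\varepsilon_1$.

As $[f]\to0$, Gronwall's inequality gives $b\to b^*$ uniformly on $[0,T_0]$, and the drift errors converge in $L^1[0,T_0]$. So the first two strict bounds persist for small $[f]$, and the third for small $\|f\|$. By (5), the path would be in the interior of $\mathcal N$ at any finite exit time. It therefore never exits. ∎

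**Switches.** A *switch field* on $(0,1)^N$ has the form

$$\dot z_i=(1-z_i)A_i^+(z)-z_iA_i^-(z),\tag{7}$$

where the $A_i^\pm$ are affine and nonnegative on the cube. Equivalently, they are nonnegative combinations of the functions $z_k$ and $1-z_k$. The open cube is forward invariant.

**Lemma 6.** *Some switch field $X_1$, started at $(\frac12,\dots,\frac12)$, runs $\tilde V$. Its readout is $\pi_j=x_j/(x_j+2v_j)$, where $x_j$ and $v_j$ are among the coordinates.*

*Proof.* Define polynomials in $s$ by

$$F_j=(5s_j-2)Q_j,\qquad G_j=(4s_j-2)Q_j,\qquad H_\alpha=\sum_k\alpha_k(2s_k-1)F_k,$$

where $\alpha$ is a multi-index. At $s=s(p)$ we have $p_js_j=2-4s_j$, so

$$p_jF_j+(1-p_j)G_j=0,\qquad p_j(1-p_j)(F_j-G_j)=\tilde V_j(p).\tag{8}$$

Let $\ell\ge1$ bound the degrees of all these polynomials. The coordinates are $x_j,v_j$ for $j\le d$, and $u_\alpha$ for $1\le|\alpha|\le\ell$. Put $u_0=1$ and $\sigma_j=x_j+2v_j$. For a polynomial $F$ of degree at most $\ell$, let $F[u]$ be the affine function obtained by replacing each $s^\alpha$ by $u_\alpha$. For each $\alpha$ choose $j(\alpha)$ with $\alpha_{j(\alpha)}>0$, and let $\alpha^-$ be $\alpha$ with that entry lowered by one. The field is

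$$\begin{aligned}
\dot x_j&=x_j\big(F_j[u]+\lambda(1-2\sigma_j)\big),\\
\dot v_j&=v_j\big(G_j[u]+\lambda(1-2\sigma_j)\big),\\
\dot u_\alpha&=u_\alpha H_\alpha[u]+\lambda\big(u_{\alpha^-}-(2+x_{j(\alpha)})u_\alpha\big).
\end{aligned}$$

It has the form (7) with the following coefficients, which are nonnegative on the cube when $\lambda$ is large.

| Variable | $A^+$ | $A^-$ |
|---|---|---|
| $x_j$ | $2\lambda x_j$ | $\lambda+4\lambda v_j-F_j[u]$ |
| $v_j$ | $4\lambda v_j$ | $3\lambda+2\lambda x_j-G_j[u]$ |
| $u_\alpha$ | $\lambda u_{\alpha^-}$ | $\lambda(2+x_{j(\alpha)}-u_{\alpha^-})-H_\alpha[u]$ |

In the rest of this proof, norms of vectors are maximum norms and constants do not depend on $\lambda$. We have

$$\dot\sigma_j=\sigma_j\big(\pi_jF_j[u]+(1-\pi_j)G_j[u]+\lambda(1-2\sigma_j)\big).$$

For large $\lambda$, the region where all $\sigma_j\ge1/4$ is therefore forward invariant. It contains the starting point, at which $\pi=p^\circ$, and we work inside it.

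Put $\hat s_j=1/(2+x_j)$ and define the errors $a_j=\sigma_j-\frac12$ and $e_\alpha=u_\alpha-\hat s^\alpha$, with $e_0=0$. Since $x_j=\pi_j/2+\pi_ja_j$, we have $\hat s=s(\pi)+O(|a|)$. Thus (8) gives

$$\dot a_j=-2\lambda\sigma_ja_j+O(|a|+|e|),$$

$$\dot\pi_j=\pi_j(1-\pi_j)(F_j[u]-G_j[u])=\tilde V_j(\pi)+O(|a|+|e|).$$

Also $\frac d{dt}\hat s^\alpha=\hat s^\alpha\sum_k\alpha_k(2\hat s_k-1)(F_k[u]-2\lambda a_k)$. By the definition of $H_\alpha$,

$$\dot e_\alpha=-\lambda\big((2+x_{j(\alpha)})e_\alpha-e_{\alpha^-}\big)+O(|e|+\lambda|a|).$$

Consequently

$$\tfrac d{dt}|a|\le-\tfrac\lambda2|a|+C(|a|+|e|),\qquad\tfrac d{dt}|e|\le-\lambda|e|+C(|e|+\lambda|a|).$$

The function $W_1=|a|+|e|/(4C)$ then satisfies $\dot W_1\le-\lambda W_1/5$ for large $\lambda$. Along the solution, $|g|=O(e^{-\lambda t/5})$, so $\|g\|=O(1/\lambda)$. This proves (ii) and the inequalities in (i) for large $\lambda$.

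Finally, if $\pi\in D$ and $W_1$ is small, then $(x_j,v_j,u_\alpha)$ is close to $(\pi_j/2,\ (1-\pi_j)/4,\ s(\pi)^\alpha)$. So $\mathcal N$ is compact in the open cube for small $\delta_0$. ∎

**Accounts.** Consider a finite set of accounts with positive balances $b_i$. The *move* $k\to(i,j)$ is the field that withdraws $b_k$ from account $k$ and divides it between $i$ and $j$ in the ratio $b_i:b_j$. Indices may coincide, in which case the contributions add. A *network* is a nonnegative combination of moves.

**Lemma 7.** *Some network $X_2$, started with all balances equal to $\frac12$, runs $\tilde V$ with the same readout.*

*Proof.* Give each switch $z_i$ two accounts $i$ and $\bar i$, meant to hold $z_i$ and $1-z_i$. A bar exchanges the two accounts of a pair. Put $T_i=b_i+b_{\bar i}$. For any two accounts $k$ and $i$, let $\Gamma(k,i)$ be the sum of the four moves

$$k\to(i,i),\qquad\bar k\to(i,\bar i),\qquad i\to(k,\bar k),\qquad\bar i\to(k,\bar k).$$

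When all pair totals are $1$, its contribution to account $i$ is $b_k+b_{\bar k}b_i-b_i=b_k(1-b_i)$. Its contribution to $\bar i$ is the opposite, and the withdrawals and deposits at $k$ and $\bar k$ cancel. By additivity this remains valid when the two pairs coincide.

Use $\Gamma(k,i)$ for the terms of $A_i^+$ and $\Gamma(k,\bar i)$ for those of $A_i^-$. The resulting network equals (7) when all $T_i=1$.

Replacing the first move of $\Gamma(k,i)$ by $k\to(i,\bar i)$ gives a *neutral* combination, which vanishes when all $T_i=1$. Add one between every two pairs, with weight $2\gamma+1$.

At arbitrary balances, either kind of combination contributes $T_k-T_i$ to $\dot T_i$ and the opposite to $\dot T_k$. So $\dot T=-\mathcal LT$ for the Laplacian $\mathcal L$ of a weighted complete graph. On $\Omega=\{b\in(0,1)^{2N}:\sum b_i=N\}$, the norm $|T-\mathbf 1|_2$ therefore decays at rate at least $2\gamma+1$.

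With $z=(b_1,\dots,b_N)$ we have $\dot z=X_1(z)+O(|T-\mathbf 1|_2)$ when $T$ is near $\mathbf 1$. Hence $W_2=W_1(z)+C_2|T-\mathbf 1|_2$ satisfies (i) for large $C_2$ and small $\delta_0$. The solution from equal balances has $T=\mathbf 1$ and is that of Lemma 6, which gives (ii). ∎

**The forest.** For each account $i$ introduce a *main* type $i$ and a *spare* type $i^*$. Each type has six leaves, one for each tree $r\in\{1,2,3\}$ and vote $y\in\{1,2\}$. Write $y'$ for the class other than $y$.

A move $k\to(i,j)$ between types is represented by twelve examples, each with half the weight of the move. For each ordering $(r,r',r'')$ of the trees and each $y$, the example has label $y$ and reaches the leaves

$$(k,r,y'),\qquad(i,r',y),\qquad(j,r'',y).$$

Its label is the majority vote. Call a state *symmetric* if leaves of the same type have equal budgets. Each leaf of a type occupies that type's position in two of the twelve examples. So at symmetric states, these examples act on every leaf exactly as the move acts on its type.

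Represent the network $X_2$ on the main types. For each $i$, add the move $i\to(i,i^*)$ with weight $\kappa$ and the move $i^*\to(i,i)$ with weight $\mu$. Let $Z$ be the total weight of all examples. Dividing the weights by $Z$ gives the data distribution, and we put $X_3=ZY$.

Denote main and spare budgets by $m$ and $w$, and put

$$b_i=\tfrac16\sum_{r,y}(m_{i,r,y}+w_{i,r,y}).$$

The added moves do not change $b$. By homogeneity we may start every leaf at $1/4$, so that $b_i=1/2$. Let $\Omega$ consist of the states for which $b$ is in the domain of Lemma 7 and all denominators are positive. Slightly negative spare budgets are allowed in $\Omega$.

**Lemma 8.** *For suitable $\kappa$ and all large $\mu$, the field $X_3$, started from equal budgets, runs $\tilde V$ with readout $\pi(b)$.*

*Proof.* Let $\Delta$ list the deviations of the main budgets from the averages of their types. Suppose that $b$ is in the compact set $\mathcal N$ of Lemma 7 and that $\Delta$ and $w$ are small. The main budgets are then bounded below, and

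$$\dot b=X_2(b)+O(|\Delta|_2+|w|_\infty).$$

The constant here, and the constants $C$ below, do not depend on $\kappa$ or $\mu$.

A spare leaf loses at relative rate $\mu$. It gains in two examples of weight $\kappa/2$. In each, its relative gain is the loser's budget divided by the sum of the winners' budgets, which is at most $2$. Thus

$$\tfrac d{dt}|w|_\infty\le-(\mu-2\kappa)|w|_\infty .$$

The move of weight $\kappa$ contributes

$$-\kappa m_{i,r,y}+\tfrac\kappa2\sum_{r'\ne r}m_{i,r',y'}\tag{9}$$

to $\dot m_{i,r,y}$, up to $O(\kappa|w|_\infty)$. The graph joining $(r,y)$ to $(r',y')$ for $r'\ne r$ is a hexagon, so (9) has spectral gap $\kappa/2$. The network moves preserve symmetry and hence contribute $O(|\Delta|_2)$ to $\dot\Delta$. Therefore

$$\tfrac d{dt}|\Delta|_2\le-(\kappa/2-C)|\Delta|_2+C(\kappa+\mu)|w|_\infty .$$

Fix $\kappa$ with $\kappa/2-C\ge2\gamma+1$, and let $\mu\ge2\kappa+2\gamma+1$. Then

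$$W_3=W_2(b)+C_3|\Delta|_2+C_4|w|_\infty$$

satisfies (i), if we choose $C_3$ large, then $C_4$ large, and then $\delta_0$ small.

For (ii), note that the total budget is conserved and relative loss rates are bounded. The solution from equal budgets thus stays positive for all time, and by uniqueness it stays symmetric. Along it,

$$\dot w_i=-\mu w_i+\kappa\frac{m_iw_i}{m_i+w_i}\le-(\mu-\kappa)w_i,\qquad\dot b=X_2(b-w).$$

The field $X_2$ is bounded on bounded sets of positive vectors, and it is Lipschitz near its set $\mathcal C$ from Lemma 5. So $|\dot b-X_2(b)|\le f:=Ce^{-(\mu-\kappa)t}$ whenever $b\in\mathcal C$. For large $\mu$ we have $\|f\|\le\delta_1$. Lemma 5, applied to the network, shows that $b$ stays in $\mathcal C$, that $\|g\|<\varepsilon_1$, and that $W_2\to0$. Hence $W_3\to0$. ∎

Take $\mu$ large enough that also $Z\ge4\gamma$. Let $\mathbf x^{(j)}$ reach the main leaf of $x_j$ voting $2$ in the first tree, and the main leaves of $v_j$ voting $1$ in the other two. On $\mathcal N$, its class 2 price is $\pi_j+O(W_3)$.

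**The noise.** Define $\zeta_0=0$ and $\zeta_{n+1}=(1-\eta_n)\zeta_n+\eta_n\xi_n$. Let $\hat\beta(t)$ interpolate linearly between the values $\beta^{(n)}-\zeta_n$ at the times $t_n$. By (2), on $(t_n,t_{n+1})$,

$$\tfrac d{dt}\hat\beta=X_3(\beta^{(n)})+Z\zeta_n,\qquad|\hat\beta-\beta^{(n)}|\le|\zeta_n|+C\eta_n .$$

The field $X_3$ is bounded on positive budgets with the given total, and it is Lipschitz near its set $\mathcal C$. So $\hat\beta$ is a path as in Lemma 5, with

$$f(t)=C(|\zeta_n|+\eta_n)\qquad\text{on }[t_n,t_{n+1}).$$

Write $p(t)$ for its readout. If $[f]\le\delta_1$ and $t_n\ge T_0$, then $|P_n-p(t_n)|\le C(W_3+f)(t_n)$. Together with (6) and Gronwall's inequality, this gives

$$E_n(\tau)\le C_\tau\sup_{[t_n,t_n+\tau]}(W_3+f).\tag{10}$$

*Part (b).* The sequence $|\zeta_n|^2$ satisfies (4), so $f\to0$ almost surely. Also $|\zeta_n|^2+C\sum_{i\ge n}\eta_i^2$ is a nonnegative supermartingale. Its maximal inequality gives $\sup f\le\delta_1$ with probability at least $1-C'\sum\eta_n^2$. Here $C'$ is taken so large that the claim is vacuous unless all steps are small. On this event (6) gives $W_3\to0$, and (10) applies.

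*Part (c).* Now $\zeta_n=\sum_{i<n}\eta(1-\eta)^{n-1-i}\xi_i$, and the squared coefficients sum to at most $\eta$. Azuma's inequality gives $\Pr(|\zeta_n|>\theta)\le Ce^{-\theta^2/(C\eta)}$ for each $\theta>0$. For small $\nu$ and $\eta$, a union bound shows that, with probability at least $1-e^{-\nu/\eta}$, we have $|\zeta_n|\le\theta$ for all $n\le e^{\nu/\eta}+Z\tau/\eta+1$. If $\theta$ is small, (6) holds on this range and gives

$$W_3(t)\le\delta_0e^{-2\gamma(t-T_0)}+C(\theta+\eta).$$

Choose $\theta$, then $\nu$, then $\eta$ small, and apply (10).

*Part (a).* Here $\zeta_n=(n+n_0-1)^{-1}\sum_{i<n}\xi_i$, so $\mathbb E|\zeta_n|\le C(n+n_0)^{-1/2}$. Since $Z\ge4\gamma$, we also have $e^{\gamma t_{n+1}}\le(n+n_0)^{1/4}$. Thus

$$\mathbb E\|f\|\le C\sum_n(n+n_0)^{-5/4}\le C'n_0^{-1/4}.$$

By Markov's inequality and Lemma 5, both $\|f\|\le\delta_1$ and $\|g\|<\varepsilon_1$ hold with the stated probability.

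On this event, let $q_T$ solve $\dot q=\tilde V(q)$ with $q_T(T)=p(T)$. Gronwall's inequality, applied backward in time, gives

$$|q_T(t)-p(t)|\le\int_t^Te^{\gamma(t'-t)}|g(t')|\,dt'\le e^{-\gamma t}\|g\|\qquad(t\le T).$$

A subsequential limit $q$ as $T\to\infty$ is a solution with $|q(t)-p(t)|<\varepsilon_1e^{-\gamma t}$ for all $t$. It lies in $D$ by (5). As in part (b), $W_3+f\to0$ almost surely on this event. Hence $P_n-p(t_n)\to0$, and so $P_n-q(t_n)\to0$. ∎

### Proof of Theorem 3

Let $u$ be the uniform probability vector and $\theta=1/(R+2)$. No leaf can lose more than its budget, so $\beta+Y(\beta)\ge0$. The continuous map $\beta\mapsto(1-\theta)(\beta+Y(\beta))+\theta u$ therefore preserves the set of probability vectors with $\beta\ge\theta u$. A Brouwer fixed point has $|Y|_\infty\le1/(R+1)$, and nearby rational points are solutions.

For two trees, $\beta=\theta(\theta I-Q)^{-1}u$ is a positive probability vector with $Q\beta=\theta(\beta-u)$, so it is a solution.

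For three trees we reduce from the following problem. Given a rational matrix $S\in[1,2]^{N\times N}$ and an inverse polynomial $\epsilon$, find a probability vector $q$ with

$$q^TSq-\min_i(Sq)_i\le\epsilon.\tag{11}$$

Chen et al. (2009) proved that finding an inverse-polynomial approximate Nash equilibrium of a bimatrix game is PPAD-hard. Hardness of (11) follows by the usual symmetrization. Scale the payoff matrices $U_1,U_2$ into $[1,2]$ and form $U=\left(\begin{smallmatrix}0&U_1\\U_2^T&0\end{smallmatrix}\right)$. A symmetric strategy with regret $\epsilon'\le1/4$ earns at least $1/4$, so the masses of its two blocks have product at least $1/16$. The normalized blocks then form a $16\epsilon'$-equilibrium. Take $S_{ik}=2-U_{ik}/2$.

Put $\rho=\epsilon/(36N)$ and use the switch field with $A_i^+=z_i+\rho$ and $A_i^-=(Sz)_i-z_i$. With $d_i=(Sz)_i-1$, it is

$$X_1(z)_i=-z_id_i+\rho(1-z_i).$$

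Suppose $z\in(0,1)^N$ and $|X_1(z)|_\infty\le\rho/2$. Then $d_i\ge-\rho$ and $z_id_i\le2\rho$. The sum $\sigma=\sum z_i$ satisfies $2\sigma\ge1-\rho$, so $\sigma\ge1/4$. For $q=z/\sigma$, the left side of (11) is at most $4(8N\rho+\rho)\le\epsilon$. It remains to obtain such a $z$ from break-even budgets.

Build the network of Lemma 7 for this field, with neutral weight $1$, and represent it on main leaves only. For every leaf $(i,r,y)$ add an example of weight $\kappa/2$ in which that leaf is correct and the two leaves $(i,r',y')$, $r'\ne r$, are wrong. These examples contribute exactly (9).

Rescale a solution so that the type averages $b_i$ sum to $N$. The field $ZY$ then has maximum norm at most $\delta=6NZ/R$, and we will ensure $\delta\le1$. Below, $\mathrm{poly}$ denotes a polynomial in $N$ independent of $\kappa$ and $R$.

The contribution of the network examples is bounded by $\mathrm{poly}$, so the spectral gap of (9) gives $|\Delta|_2\le\mathrm{poly}/\kappa$. The identity $\dot T=-\mathcal LT$ holds even at asymmetric states, because the two winners of a move always belong to the same pair. Hence $|T-\mathbf 1|_2\le\mathrm{poly}\cdot\delta$.

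Put $z_i=b_i/T_i\in(0,1)$. Every budget is within $\mathrm{poly}\cdot(\delta+1/\kappa)$ of the corresponding $z_i$ or $1-z_i$. In the equation for $b$, moves to $(i,i)$ are linear, moves to $(i,\bar i)$ have denominators near $1$, and (9) averages to zero. Therefore

$$|X_1(z)|_\infty\le\mathrm{poly}\cdot(\delta+1/\kappa).$$

Choosing $\kappa$ and then $R$ polynomially large makes this at most $\rho/2$. ∎

### Proof of Theorem 4

Consider an example on which participant $m$ bets $a_m$ on the true class and $b_m$ on the other, with $a,b\in(0,\frac12)^M$. By (1), its gain per unit step is $\beta_mF_m^{a,b}$, where

$$F^{a,b}(\beta)=a\,\frac{\langle b,\beta\rangle}{\langle a,\beta\rangle}-b .$$

This expression is unchanged by scaling $a$, is linear in $b$, and vanishes at $b=a$. So for every $a>0$ and every $b\in\mathbb R^M$, it is a positive multiple of an admissible one: add a large multiple of $a$ to $b$, and rescale. Every finite linear combination of the $F^{a,b}$ therefore equals $(ZY_m/\beta_m)_m$ for some market and some $Z>0$.

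Extend $F_j=V_j/\beta_j$ to the positive orthant, homogeneously of degree zero. Tangency gives $\sum_j\beta_jF_j=0$, and differentiation gives

$$F=-\sum_j\beta_j\nabla F_j .\tag{12}$$

For $L_a=\log(\langle a,\beta\rangle/\langle\mathbf 1,\beta\rangle)$ and the unit vector $\mathbf e_j$, we have

$$\beta_j\nabla L_a=F^{a,\mathbf e_j}-F^{\mathbf 1,\mathbf e_j}.$$

On the simplex, the $C^{r+1}$-closed span of the $L_a$ contains the constants and all derivatives of $L_a$ with respect to $a$ at $a=\mathbf 1$. These derivatives are nonzero multiples of the monomials in $\beta$. So each $F_j$ can be approximated in $C^{r+1}$, near the given compact set, by linear combinations of the $L_a$. Substitution in (12) proves the first claim.

For the second claim, add $(1-a_m-b_m)c_k$ to each $\phi_m^k$. The added bets buy equal numbers of both contracts, so they change neither the price nor any gain. The new betting functions have the stated properties. Each participant now bets its whole budget, so $B=1$ and the normalized update coincides with (1). ∎
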